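# A Zeta-Function Criterion for the Accuracy of the Bethe Partition Function on Real Stable Factor Graphs with Beliefs Bounded Away from One

Claude

*Autonomous unpublished manuscript*

## Main results

Let $N$ be a bipartite **standard factor graph (S-FG)** whose local functions come from **multi-affine homogeneous real stable (MAHRS)** polynomials, as in [Huang and Vontobel, 2024]. Assume that the **sum-product algorithm (SPA)** has a fixed point with positive messages and with **all edge beliefs at most $1-\kappa$**, for a fixed $\kappa>0$. Let $r$ be the number of ones in a valid configuration and let $J$ be the Jacobian of the SPA at this fixed point. Put
$$\operatorname{err}(N)\triangleq\frac1r\log\frac{Z(N)}{Z_B(N)},\qquad \delta(N)\triangleq-\frac1r\log\det\Bigl(I-\tfrac12J\Bigr).$$

Under these assumptions, and with no bound on the node degrees, we show the following.

1. **One determinant bounds the error:** $\operatorname{err}(N)\le C(\log(2+1/\delta(N)))^{-c}$, where $C,c>0$ depend only on $\kappa$.
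2. On simple graphs, the Bethe approximation is asymptotically exact **uniformly over all finite covers if and only if** $\delta\to0$.
3. For weighted binary contingency tables, $\operatorname{err}\to0$ **if and only if** $\delta\to0$.
4. In general, covers cannot be omitted from item 2. The degree-2 Bethe partition function can even **exceed $Z(N)$ by an exponential factor**.

## Outline

1. An introductory example
2. A setup based on weighted binary matrices
3. Main result for binary matrices
4. A more general setup
5. Main results for the more general setup
6. Proof of the upper bound
7. Proofs of the converse statements
8. An example where covers matter
9. Future work and connection to other works

## 1. An introductory example

Consider binary $n\times n$ matrices with a single one in each row and each column.

- If ones are allowed only on the diagonal and on its cyclic shift, then the S-FG is a cycle of length $2n$. Here $Z=2$ and $Z_B=1$.
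- If ones are allowed everywhere, then the S-FG is full of 4-cycles. Nevertheless, $Z/Z_B$ is only of order $\sqrt n$.

In both cases $\operatorname{err}\to0$, but girth explains only the first. The matrix $J$ explains both. In the first case $\det(I-J/2)=(1-2^{-n})^2$. In the second case this determinant stays bounded away from zero. Hence $\delta\to0$ in both.

## 2. A setup based on weighted binary matrices

**Definition.**

1. The rows are the left nodes and the columns are the right nodes of a simple bipartite graph with edge set $E$. Edge $e$ carries a variable $x_e\in\{0,1\}$ and a weight $\theta_e>0$.

2. Each node $v$ requires its incident variables to sum to $r_v$. Let $f_{\rm l}(x)$ be $\prod_e\theta_e^{x_e}$ times the indicator of the row constraints. Let $f_{\rm r}(x)$ be the indicator of the column constraints. Then
$$Z(N)\triangleq\sum_xf_{\rm l}(x)f_{\rm r}(x).$$
The Bethe partition function is $Z_B(N)\triangleq\exp(-\min F_B)$, where the Bethe free energy $F_B$ is minimized over the local marginal polytope.

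3. A **positive SPA fixed point** consists of message ratios $a_e,b_e>0$ such that both distributions
$$\mu(x)\propto f_{\rm l}(x)\prod_ea_e^{x_e},\qquad \nu(x)\propto f_{\rm r}(x)\prod_eb_e^{x_e}$$
give $x_e=1$ probability $\beta_e\triangleq a_eb_e/(1+a_eb_e)$. We write $\sigma_e^2\triangleq\beta_e(1-\beta_e)$. Note that $r=\sum_e\beta_e$.

4. The S-FG is **$\kappa$-bounded** if it is equipped with a positive fixed point such that $\beta_e\le1-\kappa$ for all $e$.

5. For $e\ne f$, put $P_{\rm l}(e,f)\triangleq-\operatorname{Cov}_\mu(x_e,x_f)/\sigma_e^2$, and put $P_{\rm l}(e,e)\triangleq0$. Define $P_{\rm r}$ from $\nu$ in the same way. In logarithmic message coordinates, the Jacobian of one SPA round is
$$J\triangleq P_{\rm l}P_{\rm r}.$$

6. The **damped zeta function** is $\zeta\triangleq\det(I-J/2)^{-1}$. Thus
$$\delta(N)=\frac{\log\zeta}{r}=\frac1r\sum_{k\ge1}\frac{\operatorname{tr}J^k}{k2^k}.$$

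## 3. Main result for binary matrices

**Theorem 1.** *Fix $\kappa>0$, and let $(N_n)$ be a sequence of $\kappa$-bounded S-FGs as in Section 2. Then $\operatorname{err}(N_n)\to0$ if and only if $\delta(N_n)\to0$.*

**Comment.** Apart from $\kappa$-boundedness, the supports, weights and margins are arbitrary.

## 4. A more general setup

A real polynomial is **real stable** if it does not vanish when all its variables lie in the open upper half-plane.

From now on, each local function $f_v$ may be any nonnegative function such that $\sum_xf_v(x)z^x$ is MAHRS. The graph is bipartite and may have parallel edges. We let $f_{\rm l}$ and $f_{\rm r}$ be the products of the local functions on the two sides, and we keep all other definitions.

### Known results

We use the following facts.

- **(S1)** Real stability is preserved, unless the result is zero, by products, limits, positive rescaling of variables, real specialization and differentiation in nonnegative directions. For multi-affine polynomials it is also preserved by complementing all variables, and by real Möbius substitutions of positive determinant after clearing denominators [Borcea et al., 2009; Wagner, 2011].
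- **(S2)** For $t\ge0$, the operator $1-t\,\partial_i\partial_j$ preserves real stability [Lieb and Sokal, 1981].
- **(S3)** If $G$ is multi-affine and real stable, then $\partial_iG\,\partial_jG-G\,\partial_i\partial_jG\ge0$ at every real point [Brändén, 2007].
- **(S4)** $Z_B(N)\le Z(N)$ [Straszak and Vishnoi, 2019; Anari and Gharan, 2021].

By (S3), the coordinates of $\mu$ and of $\nu$ are pairwise negatively correlated. This remains true after any **tilt**, meaning multiplication by $\prod_ew_e^{x_e}$ with $w_e>0$. In particular, the probability that all edges of a set $T$ carry a one is at most $\prod_{e\in T}\beta_e$.

Since $\sum_ex_e$ is constant, $P_{\rm l}$ and $P_{\rm r}$ are stochastic matrices. If $N$ is $\kappa$-bounded, then
$$P_{\rm l}(e,f),\ P_{\rm r}(e,f)\le\beta_f/\kappa,\qquad 0\le\operatorname{tr}J^k\le r/\kappa. \tag{1}$$

An **$M$-cover** of $N$ has $M$ copies of every node, and each edge is replaced by a perfect matching between the copies of its endpoints. A fixed point of $N$ lifts to every cover.

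## 5. Main results for the more general setup

**Theorem 2.** *For every $\kappa>0$ there are $C,c>0$ with the following property. If $N$ is $\kappa$-bounded and $\widetilde N$ is a finite cover of $N$, possibly $N$ itself, then*
$$0\le\operatorname{err}(\widetilde N)\le\frac{C}{\bigl(\log(2+1/\delta(N))\bigr)^{c}}.$$

**Theorem 3.** *Fix $\kappa>0$, and let $(N_n)$ be a sequence of $\kappa$-bounded S-FGs on simple graphs. Then*
$$\delta(N_n)\to0\quad\Longleftrightarrow\quad\sup_{\widetilde N\text{ a finite cover of }N_n}\operatorname{err}(\widetilde N)\to0.$$

Let $Z_{B,2}(N)^2$ denote the average partition function of the 2-covers of $N$.

**Proposition 4.** *For every $n\ge2$ there is an MAHRS S-FG on a simple graph, with a positive fixed point at which all beliefs equal $1/2$, such that*
$$r=3n,\qquad Z_B=1,\qquad Z=2,\qquad Z_{B,2}^2=(5/4)^n+2(3/4)^n.$$

### Comments

- The logarithm in Theorem 2 is unavoidable. For the cycle in Section 1, the error is of order $1/\log(1/\delta)$.

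- Theorem 2 needs only **pair correlations** as input, although a local function may have exponentially many values.

- Weak correlations on **one side** suffice. If $N$ is $\kappa$-bounded and $|\operatorname{Cov}_\mu(x_e,x_f)|\le\varepsilon\beta_e\beta_f$ for all $e\ne f$, then $\delta\le\varepsilon/\kappa$.

- The theorem also applies to nodes of very large degree. For an $n\times n$ unitary matrix $U$, take a single left node whose values are the squared moduli of the maximal minors of $(I\;\,U)$. Let right node $i$ select exactly one of columns $i$ and $n+i$. The constant messages form a fixed point with all beliefs $1/2$, and
$$Z/Z_B=\sum_{S}|\det U_{S,S}|^2,\qquad \zeta=\det\bigl(I-\tfrac12(|U_{ij}|^2)_{i,j}\bigr)^{-2}.$$
Hence this sum over principal minors is $e^{o(n)}$ whenever $\max_{i,j}|U_{ij}|\to0$.

## 6. Proof of the upper bound

**Main idea.**

1. Insert a parameter $t$ into the loop series of [Chertkov and Chernyak, 2006].
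2. Show that the resulting polynomial has no zeros near $(0,1)$.
3. For small $t$, bound its logarithm by $C\log\zeta$.
4. Carry this bound towards $t=1$ by analytic continuation.

Throughout this section $N$ is $\kappa$-bounded, and constants depend only on $\kappa$.

### 6.1 The interpolation

Write $\beta_e(1)=\beta_e$, $\beta_e(0)=1-\beta_e$ and $\chi_e(x)=(x-\beta_e)/\sigma_e$. Let $\mathbb E$ denote expectation over independent $x\sim\mu$ and $y\sim\nu$. Define
$$K_{e,t}\triangleq1+t\chi_e(x_e)\chi_e(y_e)=1-t+t\,\frac{\mathbf 1[x_e=y_e]}{\beta_e(x_e)},\qquad R(t)\triangleq\mathbb E\prod_eK_{e,t}.$$

**Lemma 5.** *We have $R(1)=Z/Z_B$. Moreover, $R(t)\ge t^{2r}R(1)$ for $0<t\le1$, and $|R(t)|\le e^{Cr}$ for complex $|t|\le1$.*

*Proof.* Let $Z^*$ be the Bethe value of the fixed point. It equals the product of the normalizing constants of $\mu$ and $\nu$, divided by $\prod_e(1+a_eb_e)$. Substitution gives $R(1)=Z/Z^*$.

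Consider a point of the local marginal polytope. Let $q_e$ be its edge marginals, and let $\pi_{\rm l},\pi_{\rm r}$ be the products of its node beliefs. With $D$ denoting relative entropy,
$$F_B=-\log Z^*+D(\pi_{\rm l}\|\mu)+D(\pi_{\rm r}\|\nu)-\sum_eD(q_e\|\beta_e).$$
Let $I_\mu(q)$ be the least value of $D(\pi\|\mu)$ among distributions $\pi$ with marginals $q$. The covariance matrix of every tilt of $\mu$ is a Laplacian, so it is at most twice its diagonal. By Legendre duality, the Hessian of $I_\mu$ along its domain is at least $\frac12\operatorname{diag}(1/(q_e(1-q_e)))$. Integrating from $q=\beta$ gives $I_\mu(q)\ge\frac12\sum_eD(q_e\|\beta_e)$. The same holds for $\nu$. Hence $Z_B=Z^*$.

If $x_e=y_e=1$, then $K_{e,t}\ge tK_{e,1}$. If $x_e=y_e=0$, then $K_{e,t}=(1-\beta_e+t\beta_e)K_{e,1}\ge t^{\beta_e}K_{e,1}$. Keeping only the terms with $x=y$ gives $R(t)\ge t^{2r}R(1)$.

For $|t|\le1$, the value $|K_{e,t}|$ is at most $1+\beta_e/\kappa$, $2$ or $1/\beta_e$, according as $x_e+y_e$ is $0$, $1$ or $2$. Summing over the set $T$ of common ones gives
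$$|R(t)|\le e^{r/\kappa}4^r\sum_{T\subseteq E}\prod_{e\in T}\frac{\beta_e^2}{\beta_e}\le e^{r/\kappa}(4e)^r.\qquad\square$$

### 6.2 A zero-free region

**Lemma 6.** *If $\operatorname{Re}\omega>0$ and $|\operatorname{Im}\omega|<\arctan\sqrt\kappa$, then $R(\tanh^2(\omega/2))\ne0$.*

*Proof.* Put $s=\tanh(\omega/2)$. Then $\operatorname{Re}s>0$, $|s|<1$ and $\tan(\operatorname{Im}\omega)=2\operatorname{Im}s/(1-|s|^2)$. Writing $t=s^2=\rho e^{i\varphi}$ with $|\varphi|<\pi$, the hypothesis becomes
$$2\sqrt\rho\,|\sin(\varphi/2)|<\sqrt\kappa\,(1-\rho). \tag{2}$$

Let $p_\mu(z)=\mathbb E\prod_e(1+z_e\chi_e(x_e))$, and define $p_\nu$ likewise. Put $\alpha_e=\beta_e/\sigma_e\le\kappa^{-1/2}$. Up to the factor $\prod_e(1-\alpha_ez_e)$, the polynomial $p_\mu$ is the generating polynomial of $\mu$ evaluated at
$$w_e=\frac{1+z_e/\alpha_e}{1-\alpha_ez_e}.$$

A homogeneous stable polynomial does not vanish when all its variables lie in one open half-plane bounded by a line through $0$. We use the half-plane $\operatorname{Re}((1-i\tan(\varphi/2))w)>0$. In terms of $z_e$, this is the disc
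$$\mathcal D_e=\{z:|z|^2<1+2\operatorname{Re}(\bar c_ez)\},\qquad c_e=\frac{1-2\beta_e+i\tan(\varphi/2)}{2\sigma_e}.$$
So $p_\mu(z)p_\nu(z')\ne0$ whenever $z_e,z'_e\in\mathcal D_e$ for all $e$.

We obtain $R(t)$ from this product by replacing, for each $e$ in turn, $A_0+A_1z_e+A_2z_e'+A_3z_ez'_e$ with $A_0+tA_3$. The Asano–Ruelle lemma [Ruelle, 1971] concerns an open set $\mathcal D\ni0$. It says that if the first expression has no zero in $\mathcal D^2$, then the second can vanish only if $t=-zz'$ for some $z,z'\notin\mathcal D$. It therefore suffices to exclude such $z,z'$ for each $\mathcal D_e$.

Suppose they exist, and put $u=-1/z'$, so that $z=tu$. Then
$$|u|^2\le1+2\operatorname{Re}(c_eu),\qquad \rho^2|u|^2\ge1+2\rho\operatorname{Re}(\bar c_ee^{i\varphi}u).$$
Multiplying the first inequality by $\rho$ and combining it with the second gives
$$(1-\rho)(1+\rho|u|^2)\le2\rho\,|c_e-\bar c_ee^{i\varphi}|\,|u|=4\rho\alpha_e|\sin(\varphi/2)|\,|u|.$$
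Since $1+\rho|u|^2\ge2\sqrt\rho\,|u|$, this contradicts (2). $\square$

### 6.3 Stability controls higher cumulants

**Lemma 7.** *Let $G$ be multi-affine and real stable with $G(0)>0$. Let $L_i,L_{ij},\dots$ denote the partial derivatives of $\log G$ at $0$, and put $W_{ij}=-L_{ij}$ for $i\ne j$. Then $W_{ij}\ge0$ and*
$$|L_{123}|\le2\sqrt{W_{12}W_{13}W_{23}},\qquad|L_{1234}|\le10\bigl(\sqrt{ab}+\sqrt{ac}+\sqrt{bc}\bigr),$$
*where $a=W_{12}W_{34}$, $b=W_{13}W_{24}$ and $c=W_{14}W_{23}$.*

*Proof.* Set all other variables to zero. Substitute $z_i/(1-L_iz_i)$ for $z_i$, clear denominators and normalize. This preserves stability and all mixed logarithmic derivatives in distinct variables. It leaves
$$G=1-\sum_{i<j}W_{ij}z_iz_j+\sum_{i<j<k}L_{ijk}z_iz_jz_k+Xz_1z_2z_3z_4,\qquad X=L_{1234}+a+b+c.$$

Apply (S3) to the indices $1,2$. At $z_4=0$ it reads $W_{12}-L_{123}z_3+W_{13}W_{23}z_3^2\ge0$, which proves the first two claims.

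For the last claim, assume $a\ge b,c$. Average (S3) over $\pm(z_3,z_4)$, and take the infimum with $z_3z_4=u$ fixed. Use $|L_{134}L_{234}|\le4W_{34}\sqrt{bc}$ and put $Y=X+4\sqrt{bc}$. For all real $u$ we get
$$W_{12}+(b+c-a-X)u+2\sqrt{bc}\,|u|+W_{34}Yu^2\ge0.$$

If $a=0$, this forces $X=0$ and we are done. Otherwise $Y\ge0$ and $X+a-b-c\le2\sqrt{bc}+2\sqrt{aY}$. With $s=\sqrt b+\sqrt c\le2\sqrt a$, it follows that
$$(\sqrt Y-\sqrt a)^2\le b+c+6\sqrt{bc}\le2s^2.$$
Hence $|Y-a|\le7s\sqrt a$. Finally, $|L_{1234}|\le|Y-a|+b+c+4\sqrt{bc}\le10s\sqrt a$. $\square$

### 6.4 The loop series for small $t$

Split each edge $e$ into two **half-edges** $h,\bar h$, and put $\sigma_h=\sigma_{\bar h}=\sigma_e$. Set $\xi_h=\chi_e(x_e)$ on the left half and $\xi_h=-\chi_e(y_e)$ on the right half. Define
$$G_t(z)=\prod_{e=\{h,\bar h\}}(1-t\,\partial_h\partial_{\bar h})\ \mathbb E\prod_i(1+z_i\xi_i).$$
By (S1) and (S2), $G_t$ is multi-affine and real stable. Also $G_t(0)=R(t)$.

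Let $m_i=\partial_i\log G_t(0)$. Let $W$ be the matrix of Lemma 7 for $G_t$, with zero diagonal. For $e=\{h,\bar h\}$, put $u_e=\partial_h\partial_{\bar h}G_t/G_t$.

**Lemma 8.** *There is a constant $\Lambda\ge1$ such that, for $0\le t\le1/2$,*
$$|m_i|\le\Lambda,\qquad|u_e(0)|\le\Lambda,\qquad\sum_jW_{ij}\sigma_j\le\Lambda\sigma_i.$$

*Proof.* Let $i$ belong to the edge $e$, and put $K^{(e)}=\prod_{f\ne e}K_{f,t}$. Consider the probability measure proportional to $K^{(e)}\mu\otimes\nu$.

Given $y$, the law of $x$ is a tilt of $\mu$ with $w_e=1$ and $w_f\ge\kappa/2$ for $f\ne e$. By negative correlation, the probability of $x_e=1$ is largest when all these $w_f$ equal $\kappa/2$. By homogeneity, that tilt is the same as using $w_e=2/\kappa$ alone. So this probability is at most $2\beta_e/\kappa$, and the same holds for $y_e$.

Consequently $\xi_i^2$ has mean at most $3/\kappa$ under this measure. Since $K_{e,t}\ge1/2$,
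$$\mathbb E[\xi_i^2K^{(e)}]\le6R(t)/\kappa.$$
By Cauchy–Schwarz, this bounds $m_i=\mathbb E[\xi_iK^{(e)}]/R(t)$ and $u_e(0)=\mathbb E[\xi_i\xi_{\bar i}K^{(e)}]/R(t)$. It therefore also bounds $W_{i\bar i}=m_im_{\bar i}-u_e(0)$.

Homogeneity gives $\sum_j\sigma_j\xi_j=0$. For every edge $f=\{j,\bar j\}$ we also have
$$(\xi_j+\xi_{\bar j})K_{f,t}=(1-t)(\xi_j+\xi_{\bar j}).$$
Multiply the first identity by $\prod_fK_{f,t}$, or by $\xi_iK^{(e)}$, and take expectations. This gives $\sum_j\sigma_jm_j=0$ and
$$(1-t)\sum_{j\notin e}\sigma_j\,\partial_i\partial_jG_t(0)=-\sigma_i\,\mathbb E[\xi_i(\xi_i+\xi_{\bar i})K^{(e)}].$$
Therefore
$$\sum_{j\notin e}W_{ij}\sigma_j=-\sigma_im_i(m_i+m_{\bar i})+\frac{\sigma_i\,\mathbb E[\xi_i(\xi_i+\xi_{\bar i})K^{(e)}]}{(1-t)R(t)}\le C\sigma_i.\qquad\square$$

**Lemma 9.** *There is a constant $t_0>0$ such that $|\log R(t)|\le C\log\zeta$ for $0\le t\le t_0$.*

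*Proof.* Let $\Pi$ be the permutation matrix of $h\mapsto\bar h$. Put
$$\tau_0=\sum_im_i^2,\qquad\tau_k=\operatorname{tr}(\Pi W)^k\quad(k\ge1).$$
We derive a closed system of differential inequalities for these nonnegative quantities.

*Step 1: derivatives.* Multi-affinity gives $\partial_t\log G_t=-\sum_eu_e$. With all terms evaluated at $z=0$,
$$m_i'=-\sum_e\partial_iu_e,\qquad W_{ij}'=\sum_e\partial_i\partial_ju_e\quad(i\ne j).$$
Write $u_e=\partial_h\partial_{\bar h}\log G_t+(\partial_h\log G_t)(\partial_{\bar h}\log G_t)$. For $i,j\notin e$, Lemma 7 yields
$$|\partial_iu_e|\le\sum_{h\in e}\Bigl(\sqrt{W_{ih}W_{i\bar h}W_{h\bar h}}+W_{ih}|m_{\bar h}|\Bigr), \tag{3}$$
$$|\partial_i\partial_ju_e|\le C\sum_{h\in e}\Bigl(W_{ih}W_{\bar hj}+\sqrt{W_{ij}W_{h\bar h}W_{ih}W_{\bar hj}}+|m_{\bar h}|\sqrt{W_{ij}W_{ih}W_{jh}}\Bigr). \tag{4}$$

For $i\in e$ we have the identity $\partial_iu_e=-u_e\,\partial_i\log G_t$. At $z=0$ it gives $|\partial_iu_e|\le C|m_i|$ and $\partial_i\partial_ju_e=W_{ij}u_e-m_i\partial_ju_e$. By (3) and Lemma 8,
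$$|\partial_i\partial_ju_e|\le\begin{cases}C(W_{ij}+m_i^2W_{j\bar i}),&j\notin e,\\ C(W_{ij}+m_i^2+m_j^2),&j=\bar i.\end{cases} \tag{5}$$

*Step 2: summation.* Fix $k\ge1$ and put $V=(\Pi W)^{k-1}\Pi$. This matrix is symmetric and nonnegative, and $V\sigma\le\Lambda^{k-1}\sigma$. Schur's test gives $\|W\|\le\Lambda$ and $\|V\|\le\Lambda^{k-1}$. Furthermore,
$$\tau_k=\sum_{i,j}V_{ij}W_{ij},\qquad\tau_k'=k\sum_{i\ne j}V_{ij}W'_{ij}.$$

When summed against $V_{ij}$, the first term of (4) gives at most $\tau_{k+1}$. By the AM–GM inequality, the other two terms are bounded respectively by
$$W_{ij}W_{j\bar h}\frac{\sigma_h}{\sigma_j}+W_{h\bar h}W_{ih}\frac{\sigma_j}{\sigma_h}\qquad\text{and}\qquad W_{ij}W_{jh}\frac{\sigma_h}{\sigma_j}+m_{\bar h}^2W_{ih}\frac{\sigma_j}{\sigma_h}.$$
In each first summand, sum over $h$ first. In each second summand, sum over $j$ and then over $i$. The results are at most $\Lambda\tau_k+\Lambda^k\tau_1$ and $\Lambda\tau_k+\Lambda^k\tau_0$.

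The terms (5) contribute at most $C(\tau_k+\Lambda^k\tau_0)$, because all entries of $V$ and $VW$ are at most $\Lambda^k$.

To bound $\tau_0'$, use (3), the bound $\|W\|\le\Lambda$, and
$$|m_i|\sqrt{W_{ih}W_{i\bar h}W_{h\bar h}}\le m_i^2W_{ih}\frac{\sigma_h}{\sigma_i}+W_{h\bar h}W_{\bar hi}\frac{\sigma_i}{\sigma_h}.$$
Altogether, the quantities $s_k=\tau_k/\Lambda^k$ satisfy, for a constant $C_1\ge1$,
$$s_0'\le C_1(s_0+s_1),\qquad s_k'\le C_1k\,(s_{k+1}+s_k+s_1+s_0)\quad(k\ge1).$$

*Step 3: solving the system.* Let $t_0=1/(8C_1)$ and $\rho(t)=\frac12-2C_1t$, so that $\frac14\le\rho\le\frac12$ on $[0,t_0]$. Put
$$Y(t)=\sum_{k\ge0}\rho(t)^ks_k(t).$$
This series can be differentiated termwise, since $s_k\le2|E|$ for $k\ge1$ and the estimates above also bound $|s_k'|$. The terms coming from $\rho'$ absorb the terms $C_1k(s_{k+1}+s_k)$. What remains is $Y'\le12C_1Y$. Hence $Y(t)\le CY(0)$ on $[0,t_0]$.

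At $t=0$ we have $m=0$. The matrix $W$ is then block diagonal, and conjugation by $\operatorname{diag}(\sigma)$ turns its blocks into $P_{\rm l}$ and $P_{\rm r}$. So the odd traces vanish and $\tau_{2k}=2\operatorname{tr}J^k$ for $k\ge1$. It follows that
$$Y(0)\le2\sum_{k\ge1}4^{-k}\operatorname{tr}J^k\le2\log\zeta.$$
Finally, $R(0)=1$ and $|(\log R)'|\le\tau_0+\tau_1\le CY$. $\square$

### 6.5 Proof of Theorem 2

Put $t(\omega)=\tanh^2(\omega/2)$. By Lemma 6, the function $g(\omega)=r^{-1}\log R(t(\omega))$ is analytic on a half-strip, where we take the branch that is real on the positive axis.

Choose $\omega_0>0$ with $t(2\omega_0)=t_0$, and put $\eta=\frac1{10}\min(\omega_0,\arctan\sqrt\kappa)$. By Lemma 5 and (S4), we have $\operatorname{Re}g\le C$ on the half-strip and $|g(\omega)|\le C$ for real $\omega\ge\omega_0$. The Borel–Carathéodory inequality then gives $|g|\le C_2$ on each disc of radius $4\eta$ centered at a real $\omega\ge\omega_0$.

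Apply the two-constants theorem to such a disc, slit along $[\omega-\eta,\omega+\eta]$. It provides an absolute constant $\vartheta\in(0,1)$ with the following property. If $|g|\le C_2\varepsilon$ on the slit and $\varepsilon\le1$, then $|g|\le C_2\varepsilon^\vartheta$ on $[\omega,\omega+2\eta]$.

By Lemma 9, we can start at $\omega_0$ with $\varepsilon=C\delta$, provided that $\delta$ is small. After $j$ steps,
$$|g(\omega_0+j\eta)|\le C_2\varepsilon^{\vartheta^j}.$$
Since $1-t(\omega)\le4e^{-\omega}$, Lemma 5 gives
$$\operatorname{err}(N)\le C_2\varepsilon^{\vartheta^j}+Ce^{-j\eta}.$$
Take $j=\lfloor\log\log(1/\varepsilon)/(2\log(1/\vartheta))\rfloor$. The first term is then at most $C_2e^{-\sqrt{\log(1/\varepsilon)}}$, and the second is at most $C(\log(1/\varepsilon))^{-c}$. If $\delta$ is not small, the bound $\operatorname{err}(N)\le C$ from Lemma 5 suffices.

Now let $\widetilde N$ be an $M$-cover. It is $\kappa$-bounded, and its valid configurations have $Mr$ ones. Each closed walk counted by $\operatorname{tr}J^k$ has at most $M$ closed lifts, all of the same weight. Hence $\delta(\widetilde N)\le\delta(N)$, which completes the proof. $\square$

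## 7. Proofs of the converse statements

### 7.1 Many short cycles force an error

We impose the constraints $x_e=y_e$ one at a time, as in [Anari and Gharan, 2021], and we measure the gain at each step.

Write $K_e=K_{e,1}$ and $K_S=\prod_{e\in S}K_e$. Define
$$\Phi(S)\triangleq\max_\pi\bigl\{\mathbb E_\pi\log K_S-D(\pi\|\mu\otimes\nu)\bigr\},$$
where $\pi$ ranges over the laws of $(x,y)$ with $\mathbb E_\pi\xi_h=0$ for all $h$. Then $\Phi(\emptyset)=0$ and $\Phi(E)\le\log R(1)$.

When $\Phi(S)$ is finite, let $\pi_S$ be the maximizer. It is an information projection, so it is a limit of tilts of $K_S\,\mu\otimes\nu$. The Pythagorean identity [Csiszár, 1975] and convex duality give, for $e\notin S$,
$$\Phi(S\cup\{e\})-\Phi(S)=\max_\pi\{\mathbb E_\pi\log K_e-D(\pi\|\pi_S)\}=\inf_{g}\log\mathbb E_{\pi_S}[K_ee^{g\cdot\xi}]. \tag{6}$$

**Lemma 10.** *Suppose that $\Phi(S)$ is finite and $e\notin S$. Let $w$ be the correlation coefficient of $x_e$ and $y_e$ under $\pi_S$. Then $w\ge0$ and*
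$$\Phi(S\cup\{e\})-\Phi(S)\ge\tfrac12\sigma_e^2w^2,\qquad\|\pi_{S\cup\{e\}}-K_e\pi_S\|_1\le3\sqrt w.$$

*Proof.* Fix $g$, and define $2\times2$ matrices
$$P(a,b)=\pi_S(y_e=b\mid x_e=a),\qquad T(a,b)=\mathbb E_{\pi_S}[e^{g\cdot\xi}\mathbf 1[y_e=b]\mid x_e=a].$$
The expectation on the right of (6) is $\operatorname{tr}T$. The distribution $\beta_e(\cdot)$ is stationary for $P$, and $\det P=w$.

We claim that $\det T\ge0$. Under any tilt of $\mu\otimes\nu$, the vector $(x,\mathbf 1-y)$ has a real stable generating polynomial. Imposing $x_f=y_f$ on an edge $f=\{h,\bar h\}$ amounts to applying $\partial_h+\partial_{\bar h}$ and setting both variables to zero. So the claim follows from (S1) and (S3). Taking $g=0$ shows that $w\ge0$.

We may assume that $T$ is positive, by approximating it from above with positive matrices of nonnegative determinant. By the Perron–Frobenius theorem, $T(a,b)=\lambda\,v(a)P'(a,b)/v(b)$ with $v>0$ and $P'$ stochastic. Put $w'=\det P'\ge0$, so that $\operatorname{tr}T=\lambda(1+w')$.

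Jensen's inequality gives $\sum_{a,b}\beta_e(a)P(a,b)\log(T(a,b)/P(a,b))\ge0$. By stationarity and Pinsker's inequality,
$$\log\lambda\ge\sum_a\beta_e(a)D\bigl(P(a,\cdot)\|P'(a,\cdot)\bigr)\ge2\sigma_e^2(w-w')^2.$$
Treating the cases $w'\le w/2$ and $w'>w/2$ separately gives $\log\operatorname{tr}T\ge\sigma_e^2w^2/2$. This proves the first inequality.

The difference (6) also equals $\log(1+w)-D\bigl(\pi_{S\cup\{e\}}\,\|\,K_e\pi_S/(1+w)\bigr)$. Since it is nonnegative, this divergence is at most $w$. Pinsker's inequality then bounds the distance in the lemma by $\sqrt{2w}+w\le3\sqrt w$. $\square$

In particular, $\Phi$ is finite, nonnegative and increasing.

A **cycle** $\mathcal C$ visits no node twice. Its **weight** $w(\mathcal C)$ is the product of the entries of $P_{\rm l}$ and $P_{\rm r}$ between its consecutive edges. Different nodes are independent under $\mu\otimes\nu$, so $\mathbb EK_{\mathcal C}$ is the trace of a product of $2\times2$ stochastic matrices. As the cycle has even length,
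$$\mathbb EK_{\mathcal C}=1+w(\mathcal C).$$

**Lemma 11.** *Suppose that $N$ has at least $\varepsilon r$ edge-disjoint cycles, each of length at most $\ell$, of weight at least $\varepsilon$, and with all its beliefs in $[\varepsilon,1-\varepsilon]$. Then $\operatorname{err}(N)\ge c(\varepsilon,\ell)>0$.*

*Proof.* We add cycles to $S$ one at a time. Constants depend on $\varepsilon$ and $\ell$.

Suppose that an unused cycle $\mathcal C$ satisfies
$$\mathbb E_{\pi_S}K_{\mathcal C}\ge1+\varepsilon/2. \tag{7}$$
Add its edges in turn, and let $w_1,w_2,\dots$ be the resulting correlations in Lemma 10. Since $K_e\le1/\varepsilon$ on $\mathcal C$, telescoping gives
$$\varepsilon/2\le\|\pi_{S\cup\mathcal C}-K_{\mathcal C}\pi_S\|_1\le3\varepsilon^{-\ell}\sum_j\sqrt{w_j}.$$
So some $w_j$ is bounded below, and $\Phi$ increases by at least a constant $c_1>0$.

Now suppose that $q\ge\varepsilon r/2$ cycles are unused and that none satisfies (7). Let $F$ be the sum of $K_{\mathcal C}$ over these cycles, and let $\mathcal A$ be the event $F\le q(1+3\varepsilon/4)$. Markov's inequality gives $\pi_S(\mathcal A)\ge\varepsilon/7$.

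On the other hand, $\mathbb EF\ge q(1+\varepsilon)$, and $F$ is $\varepsilon^{-\ell}$-Lipschitz in the Hamming metric. We use the concentration inequality of [Pemantle and Peres, 2014]: under a distribution with an MAHRS generating polynomial of degree $d$, a 1-Lipschitz function falls at least $a$ below its mean with probability at most $e^{-a^2/(8d)}$. With $d=2r$, this gives $(\mu\otimes\nu)(\mathcal A)\le e^{-c_2r}$. Therefore
$$\frac{\varepsilon c_2r}7-\log2\le D(\pi_S\|\mu\otimes\nu)=\mathbb E_{\pi_S}\log K_S-\Phi(S)\le|S|\log\frac1\varepsilon.$$

For large $r$, the process thus runs for at least $c_3r$ cycles. It always runs for at least one cycle, which covers bounded $r$. Hence $\log R(1)\ge\Phi(E)\ge cr$. $\square$

### 7.2 From traces to closed walks

The trace $\operatorname{tr}J^k$ is the total weight of the closed non-backtracking walks $(e_1,\dots,e_{2k})$, with steps weighted alternately by $P_{\rm l}$ and $P_{\rm r}$. Call such a walk **$\varepsilon$-good** if all its beliefs are at least $\varepsilon$ and all its steps have weight at least $\varepsilon^2$.

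**Lemma 12.** *Let $N$ be $\kappa$-bounded on a simple graph, and suppose that $\operatorname{tr}J^k\ge\gamma r$ with $\gamma>0$. Then there are $\varepsilon,c>0$, depending only on $\kappa,k,\gamma$, such that $N$ has at least $cr$ pairwise edge-disjoint $\varepsilon$-good walks of length $2k$.*

*Proof.* Consider the walks that have an edge $f$ with $\beta_f<\varepsilon$ at a given position. Since the graph is simple, $f$ is determined by the preceding edge $e$ and the following edge $e'$. By (1), the two steps through $f$ have joint weight at most $\varepsilon\beta_{e'}/\kappa^2$. The remaining steps form a stochastic matrix from $e'$ to $e$. So these walks have total weight at most $\varepsilon r/\kappa^2$.

Among the walks whose beliefs are all at least $\varepsilon$, a step into $f$ of weight less than $\varepsilon^2$ has weight less than $\varepsilon\beta_f$. The walks with such a step at a given position therefore have total weight at most $\varepsilon r$.

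For small $\varepsilon$, the good walks thus have total weight at least $\gamma r/2$. Each has weight at most one, so there are at least $\gamma r/2$ of them. Each edge lies on at most $2k\varepsilon^{-4k}$ good walks, and a greedy selection finishes the proof. $\square$

### 7.3 Proof of Theorem 3

The forward implication is Theorem 2.

Suppose that $\delta(N_n)\not\to0$. By (1), there are $k$ and $\gamma>0$ such that $\operatorname{tr}J^k\ge\gamma r$ along a subsequence. Take the walks given by Lemma 12.

We construct a $2k$-cover. For each walk, place its $j$-th node visit in copy $j$, and join consecutive visits by copies of the corresponding edges. Since the walk is non-backtracking, this prescribes a partial matching over each edge. Different walks impose no conflicting prescriptions, because they are edge-disjoint. Complete all matchings arbitrarily.

The walks now lift to at least $cr$ edge-disjoint cycles of length $2k$. These have weight at least $\varepsilon^{4k}$ and beliefs in $[\varepsilon,1-\kappa]$. By Lemma 11, the errors of these covers are bounded away from zero. $\square$

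### 7.4 Proof of Theorem 1

Weighted elementary symmetric polynomials are real stable, so Theorem 2 gives one direction. For the other, take the good walks from the preceding proof. We show that they already contain suitable cycles in $N$ itself.

Fix a node $v$. Let $\Delta$ be the symmetric difference of two independent samples from its belief. Given $\Delta$, its division into two equal halves is uniform. Hence, for distinct edges $e,f$ at $v$,
$$|\operatorname{Cov}(x_e,x_f)|=\frac12\,\mathbb E\left[\frac{\mathbf 1[e,f\in\Delta]}{|\Delta|-1}\right]. \tag{8}$$

Let $s=\sum_{e\ni v}\sigma_e^2\ge\kappa r_v$, so that $\mathbb E|\Delta|=2s$. The indicators of $e\in\Delta$ and $f\in\Delta$ have covariance at most $2|\operatorname{Cov}(x_e,x_f)|$. Therefore $\operatorname{Var}|\Delta|\le4s$, and Chebyshev's inequality bounds (8) by $5/s$.

For a lower bound, note that $|\Delta|\le2r_v$. Negative correlation gives $\Pr(e,f\in\Delta)\ge2\kappa^2\beta_e\beta_f$. Thus
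$$\frac{\kappa^2\beta_e\beta_f}{2r_v}\le|\operatorname{Cov}(x_e,x_f)|\le\frac5{\kappa r_v}.$$

At each node of a good walk, some covariance has modulus at least $\kappa\varepsilon^3$. Hence $r_v\le5/(\kappa^2\varepsilon^3)$. It follows that **any** two edges of the walk meeting at that node have covariance of modulus at least $\kappa^4\varepsilon^5/10$.

Every closed non-backtracking walk contains a cycle, and the weight of this cycle is now bounded below. These cycles are edge-disjoint, so Lemma 11 gives $\operatorname{err}(N_n)\not\to0$. $\square$

## 8. An example where covers matter

*Proof of Proposition 4.* Consider
$$p(z)=z_1z_2+z_3z_4+\tfrac12(z_1+z_2)(z_3+z_4).$$
Its coefficients are nonnegative and its Hessian has eigenvalues $2,0,-1,-1$. A quadratic form with nonnegative coefficients and exactly one positive eigenvalue is real stable [Choe et al., 2004].

Take $n$ left nodes with polynomial $p$. All other nodes have degree two and polynomial $z+z'$. At each $p$-node, join ports 1 and 2 through a path with three such nodes. This creates a 4-cycle and enforces $x_1+x_2=1$. Join port 4 of each $p$-node to port 3 of the next, cyclically, through one further node.

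The graph is simple and bipartite. The constant messages form a fixed point with all beliefs $1/2$. There are $6n$ edges, so $r=3n$ and $Z_B=(4\cdot2^4/2^6)^n=1$. Each $p$-node together with its 4-cycle enforces $x_3+x_4=1$ with weight one. Hence $Z=2$.

In a 2-cover, we use transfer matrices indexed by the values at the two copies of port 3. An untwisted 4-cycle contributes the identity $I$. A twisted one imposes
$$x_1^{(1)}+x_2^{(2)}=x_1^{(2)}+x_2^{(1)}=1.$$
The two solutions with $x_1^{(1)}=x_1^{(2)}$ contribute $\frac14I$ each. The other two together contribute the matrix $X$ that exchanges the states $01$ and $10$ and annihilates $00$ and $11$.

Averaging over the twist gives $\frac34I+\frac12X$. Averaging over the twist of the long cycle restricts the trace to the symmetric subspace. There the eigenvalues are $\frac54,\frac34,\frac34$, which gives the stated value of $Z_{B,2}^2$. $\square$

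Along this sequence $\operatorname{err}(N)\to0$, while some 2-covers have error bounded away from zero. By Theorem 2, $\delta\not\to0$. So Theorem 1 does not extend to all MAHRS local functions.

## 9. Future work and connection to other works

### Future work

- The assumption $\beta_e\le1-\kappa$ is essential to the proofs of Lemmas 6 and 8. We do not know whether Theorems 1–3 hold without it. Instances without a positive fixed point are not treated.
- The best exponent $c$ in Theorem 2 is unknown. The cycle in Section 1 shows that $c\le1$.

### Connection to other works

- **The class of S-FGs.** [Huang and Vontobel, 2024] show that the SPA finds $Z_B$ when a positive fixed point exists, and that $F_B$ has convexity properties. The identity $Z_B=Z^*$ in Lemma 5 belongs to their results and is proved here only for completeness.

- **Upper bounds for permanents.** The worst-case ratio is $2^{n/2}$ [Anari and Rezaei, 2019]. It is at most $2^{2n/g}$ at girth $g$ [Dong and Jain, 2026], and near-extremal matrices are studied in [Narang and Perkins, 2026]. These results need no bound on the beliefs, and for permanents of large girth the bound of Dong and Jain is stronger than Theorem 2. Theorem 2 allows arbitrary MAHRS local functions and requires no girth.

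- **Zeta functions.** [Watanabe and Fukumizu, 2009] connect the edge zeta function with the SPA and the Hessian of $F_B$. [Mori and Tanaka, 2012] obtain it as a correction term for covers of large degree. A spectral product also bounds the permanents of positive semidefinite doubly stochastic matrices [Han and Niles-Weed, 2024].

- **Zeros.** Extending information through a zero-free region is a standard method [Barvinok, 2016]. For Eulerian orientations, a Lee–Yang property of a loop-type expansion is used in [Bencs et al., 2024].

- **Graph covers.** [Vontobel, 2013] conjectured that every $M$-cover of a permanent S-FG has partition function at most $Z^M$. The averaged inequality is proved in [Huang et al., 2024]. Proposition 4 shows that neither statement extends to MAHRS local functions. It does not decide the conjecture for permanents.

## Selected References

Anari, N. and Gharan, S. O. (2021). A generalization of permanent inequalities and applications in counting and optimization. *Adv. Math.*, 383:107657.

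Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. In *Proc. FOCS*.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Bencs, F., Borbényi, M., and Csikvári, P. (2024). Number of Eulerian orientations for Benjamini–Schramm convergent graph sequences. arXiv preprint.

Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22(2):521–567.

Brändén, P. (2007). Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216(1):302–320.

Chertkov, M. and Chernyak, V. Y. (2006). Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009.

Choe, Y.-B., Oxley, J. G., Sokal, A. D., and Wagner, D. G. (2004). Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.*, 32:88–187.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158.

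Dong, D. and Jain, V. (2026). Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Huang, Y., Kashyap, N., and Vontobel, P. O. (2024). Degree-M Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix. *IEEE Trans. Inf. Theory*, 70(7).

Huang, Y. and Vontobel, P. O. (2024). The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials. In *Proc. ISIT*.

Lieb, E. H. and Sokal, A. D. (1981). A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Commun. Math. Phys.*, 80:153–179.

Mori, R. and Tanaka, T. (2012). New generalizations of the Bethe approximation via asymptotic expansion. arXiv:1210.2592.

Narang, I. and Perkins, W. (2026). Structural corrections to the Bethe approximation of the permanent. arXiv:2608.31061.

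Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23(1):140–160.

Ruelle, D. (1971). Extension of the Lee–Yang circle theorem. *Phys. Rev. Lett.*, 26:303–304.

Straszak, D. and Vishnoi, N. K. (2019). Belief propagation, Bethe approximation, and polynomials. *IEEE Trans. Inf. Theory*, 65(7):4353–4363.

Vontobel, P. O. (2013). The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory*, 59(3):1866–1901.

Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 48(1):53–84.

Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. In *Proc. NIPS*. arXiv:1002.3307.
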